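# Channel-Driven Posterior Sampling with a Limited Downlink: A Critical Dimension and Tight Error Bounds for Many Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless federated Langevin Monte Carlo, proposed by Liu and Simeone, uses channel noise for both sampling and privacy. Its error can be made exponentially small in the normalized privacy or energy budget $\rho$, but it relies on an ideal downlink. This paper determines how far that requirement can be relaxed. We consider smooth, strongly log-concave posteriors of fixed dimension $m$ and condition number, with a Gaussian prior and an approximately known mode. The local log-likelihoods have bounded gradients and need not be concave. The downlink carries $b$ bits, including any common randomness, and the uplink bandwidth is unrestricted. For $m\ge3$, the minimax 2-Wasserstein error is, up to constant factors,

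$$\big(2^b\rho\,\ln(2^b\rho)\big)^{-3/(m-2)}.$$

The lower bound holds for arbitrary interactive protocols when the devices are numerous and individually weak. The upper bound holds for any number of devices once $\rho$ exceeds a polynomial in $b$. For $m\le2$, in contrast, the error is $O(\exp(-\rho^c))$ with no downlink at all. If the local log-likelihoods are also smooth, the critical dimension moves from two to four.

## I. Introduction

In Bayesian federated learning, a server draws samples from a posterior that depends on data held by many devices. Liu and Simeone [1] showed that the noise of an analog multiple-access uplink can supply the randomness of Langevin Monte Carlo (LMC) while also providing differential privacy (DP). In the "LMC-limited" regime of their protocol, WFLMC, the noise causes no loss. A normalized budget of order $\ln(1/w)$ then suffices for Wasserstein error $w$.

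This performance rests on broadcasting every iterate exactly. The same authors had earlier studied one-shot channel-driven sampling, with an optimality guarantee for Gaussian subposteriors [2], and they list non-ideal downlinks as a direction for future work in [1]. Can channel noise be repurposed as effectively for general posteriors when the server says little or nothing?

We show that the answer depends on the dimension. Up to a critical dimension, a polylogarithmic budget suffices without a downlink. Above it, removing the downlink can force a budget polynomial in $1/w$, which is exponentially larger than that of WFLMC.

### A. Related Work

*1) Wireless and federated sampling:* WFLMC has been extended to quantized uplinks [3] and local updates [4], and Langevin algorithms with a compressed downlink are studied in [5]. These works analyze particular schemes. Converse results for over-the-air point estimation appear in [6].

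*2) Limited interaction:* Interaction is known to matter for private distributed optimization and classification [7], [8]. Acharya et al. [9] quantify the value of each public random bit in distributed testing, and obtain an exponential dependence akin to our factor $2^b$. These results do not control the distribution of a sample.

*3) Sampling from partial information:* The closest result is that of Holzmüller and Bach [10]. They find the minimax rates for sampling smooth Gibbs distributions from noiseless evaluations at deterministic points, and show that random points can be much better. Their resource is the number of evaluations, and their deterministic rates are polynomial in every dimension. High-accuracy sampling from noisy queries is achieved in [11], [12], using adaptive real-valued queries. We know of no earlier converse for wireless posterior sampling with a limited downlink, or of an earlier statement of the critical dimension.

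*4) Borrowed techniques:* The protocol uses the noise correction of Ceperley and Dewing [13], randomized multilevel estimation [14], and a randomized series for a reciprocal normalizing constant [15]. It also samples by perturbed maximization, as in [16]. The converse is an Assouad-type argument with a correlation test in the spirit of fingerprinting bounds for selection [17].

### B. Contributions and Organization

Let $a=1$ for local costs with bounded gradients, and $a=2$ if they are also smooth. Under the assumptions of Section II, with $m$ and the condition number fixed, the contributions are as follows.

- **A single-broadcast protocol:** For $m>2a$ and $\rho$ above a polynomial in $b$, one data-independent broadcast gives error $O((2^b\rho\ln(2^b\rho))^{-3/(m-2a)})$. For $m\le2a$, error $O(\exp(-\rho^c))$ needs no broadcast.
- **A matching converse:** For $m>2a$ and many weak devices, this rate is optimal, including the logarithm. The converse allows interaction, nonlinear encoders and private randomness.
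- **The downlink cost:** For $m>2a$ and at least a polylogarithmic budget, we determine the worst-case number of downlink bits needed for a given accuracy, up to an additive constant.

Section II gives the model. Sections III and IV describe and analyze the protocol. Section V proves the converse and states the main theorem, and Section VI concludes.

## II. System Model

### A. Posterior and Assumptions

Fix $0<\mu<L$, let $\kappa=L/\mu$, and let $a\in\{1,2\}$. Each of $K$ devices holds a local cost $g_k:\mathbb R^m\to\mathbb R$, its negative log-likelihood, normalized so that $g_k(0)=0$. With a Gaussian prior, the posterior is

$$\pi\propto e^{-f},\qquad f(\theta)=\frac{\mu+L}{4}\|\theta\|^2+\sum_{k=1}^Kg_k(\theta).$$

**Assumption 1 (Global Cost).** The function $f$ is $\mu$-strongly convex and $L$-smooth, and its minimizer has norm at most $\mu^{-1/2}$.

**Assumption 2 (Local Costs).** Each $g_k$ is continuously differentiable with $\|\nabla g_k\|\le\ell$. If $a=2$, then $\nabla g_k$ is also $\ell\sqrt\mu$-Lipschitz.

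The case $a=1$ corresponds to the assumptions of [1], with a bounded initial discrepancy. We bound only the likelihood gradients, since a strongly convex function cannot have a globally bounded gradient.

### B. Communication Model

A protocol has an arbitrary finite number of uplink channel uses. Before use $s$, the server broadcasts a possibly empty message $d^{[s]}$, which may depend on its observations and its own randomness. It then receives

$$y^{[s]}=\sum_{k=1}^Kx_k^{[s]}+z^{[s]},\qquad z^{[s]}\sim\mathcal N(0,1)\ \text{i.i.d.}$$

The symbol $x_k^{[s]}$ is any measurable function of $g_k$, private randomness $\omega_k$, and the messages so far. Fixed channel gains and the noise level are absorbed into it. The $\omega_k$ are independent. At the end, the server outputs a sample $\hat\theta$.

The protocol uses $b\in\{0,1,\dots\}$ *downlink bits* if the whole message sequence $d$ lies in a fixed set of at most $2^b$ sequences. One-shot protocols have $b=0$.

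### C. Performance Metrics

The protocol has *budget* $R$ if, for all $k,\omega_k,d$ and all $g,g'$ satisfying Assumption 2,

$$\frac12\sum_s\big(x_k^{[s]}(g,\omega_k,d)-x_k^{[s]}(g',\omega_k,d)\big)^2\le R.\tag{1}$$

Each of the two constraints in [1] implies (1):

- The DP condition of [1, Proposition 2] gives $R=\mathcal R_{\sf dp}(\epsilon,\delta)$.
- Transmitting $S$ blocks of power $P$, with channel gains at most $G$ and noise level $N_0$, gives $R=2SPG^2/N_0$.

Thus (1) covers every power-constrained protocol, as well as privacy certified by sensitivity and channel noise. We make no claim about other privacy mechanisms that use unlimited power. Define

$$\rho=\frac{\mu R}{\ell^2},\qquad X=2^b\rho,\qquad \mathcal E=\inf\ \sup\ \sqrt\mu\,W_2\big(\mathrm{Law}(\hat\theta),\pi\big).$$

The infimum is over protocols with $b$ bits and budget $R$. The supremum is over costs satisfying Assumptions 1 and 2.

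In constructions and proofs we rescale $\theta$ so that $\mu=1$. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $m$ and $\kappa$. We write $\pi(u)=\int u\,d\pi$.

## III. Multiscale Channel-Driven Sampling

### A. Signal Design

Define the resolution

$$h=\begin{cases}(X\ln X)^{-1/(m-2a)},&m>2a,\\ \exp(-\rho^{1/C_0}),&m\le2a,\end{cases}\qquad\lambda=\ln(1/h).\tag{2}$$

Let $\eta$ and $\rho'$ be $\lambda^{-3m-47}$ and $\rho\lambda^{-m-12}$, each rounded down to a power of two. *Level $i$* consists of the dyadic cubes of side $h_i=\eta2^{-i}$ that tile $\Theta=[-\lceil\lambda\rceil,\lceil\lambda\rceil]^m$. Let $I\asymp\lambda$ be the last level with $h_I\ge h\lambda^{m+15}$.

Throughout Sections III and IV, $h$ is sufficiently small and $\rho\ge\lambda^{C_0}$. We take $C_0=C_0(m)$ large enough that this implies

$$\rho'\ge\lambda^2h_{100}^{-m-2}.\tag{3}$$

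For $i\ge1$, let $\Pi_i$ be the $L^2(\Theta)$ projection onto functions that are affine on every level-$i$ cube. Put $\Pi_0=0$, $F_i=\Pi_if$ and $\Delta_i=F_i-F_{i-1}$. On each cube, $\Pi_i$ fixes affine functions and is bounded in the supremum norm. Taylor's theorem therefore gives, inside the cubes,

$$|f-F_i|\lesssim h_i^2,\quad\|\nabla F_i\|\lesssim\lambda\quad(i\ge1),\qquad|(\Pi_i-\Pi_{i-1})g_k|\lesssim\ell h_i^a\quad(i\ge2).\tag{4}$$

In a *report with noise $\nu$* on a level-$i$ cube, each device sends the $m+1$ coefficients of $\nu^{-1}(\Pi_i-\Pi_{i-1})g_k$. The basis is orthonormal for the uniform distribution on the cube. After rescaling and adding the prior's contribution, the server has $\Delta_i$ on that cube, with independent $\mathcal N(0,\nu^2)$ errors in its coefficients. The energy per device is

$$O(\ell^2h_i^{2a}/\nu^2)\quad(i\ge2),\qquad O(\ell^2\lambda^2/\nu^2)\quad(i=1).\tag{5}$$

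**Pilot.** The devices report on all level-1 cubes with noise $\eta$. Let $\hat F$ be the piecewise constant function formed by the noisy cube averages of $f$. Let $\pi_0\propto e^{-\hat F}$ on $\Theta$.

**Groups.** Let $N_i=\max\{1,h_i^{2a-m}/\rho'\}$. These are powers of two, $N_i/N_{i-1}$ divides $2^m$, and $N_i=1$ for $i\le100$. The only level-1 group is $\Theta$. Split each level-$(i-1)$ group into $N_i/N_{i-1}$ level-$i$ groups by sharing the children of each of its cubes equally among them. Every level-$i$ group $\Gamma$ then has $\pi_0(\Gamma)=1/N_i$.

**Probes.** A *probe* of a level-$i$ group $\Gamma$ consists of reports with noise $\lambda^{-4}$. For each $j\le i$, they cover all cubes of the level-$j$ group containing $\Gamma$. The probe yields $F_j+\xi_j$ on $\Gamma$, where the noise $\xi_j$ has a known law.

We analyze the pilot and the probes with each noise sample conditioned on $|z^{[s]}|\le\lambda$. Proposition 1 removes this convention. Under it,

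$$|\hat F-f|\lesssim\lambda\eta,\qquad|\xi_j|\lesssim\lambda^{-2}.\tag{6}$$

From now on, condition on the pilot. Put $E_0=1$ and $E_i=e^{\hat F-F_i}$, and define

$$u_i=E_i-E_{i-1},\qquad\bar u_i=\pi_0(u_i),\qquad\zeta=\Big(1+\sum_{i\ge1}\bar u_i\Big)^{-1}.$$

The posterior conditioned on $\Theta$ is then

$$\pi_\Theta=\pi_0\Big[1+\zeta\sum_{i\ge1}(u_i-\bar u_i)\Big].\tag{7}$$

For $1\le j\le i$, a probe gives the unbiased estimate $e^{\hat F-F_j-\xi_j}/\mathsf Ee^{-\xi_j}$ of $E_j$ at each point of $\Gamma$. Taking a difference gives a function $v$ on $\Gamma$ with

$$\mathsf Ev=u_i,\qquad|v|\lesssim\lambda^{-2}.\tag{8}$$

### B. The Coarse Sampler

The server draws $i_0,i_1,\dots$ independently and uniformly from $\{1,\dots,I\}$. It takes the largest $p\ge0$ such that

$$i_1+\dots+i_p\le T(i_0):=\lfloor7(I-i_0)/8\rfloor.$$

For each $q=0,\dots,p$, it picks a uniform level-$i_q$ group $\Gamma_q$ and obtains $v_q$ from an independent probe. Let $\bar v_q$ be the mean of $v_q$ under $\pi_0(\cdot|\Gamma_q)$, and set

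$$\hat\zeta=\sum_{r=0}^p\prod_{q=1}^r(-I\bar v_q).$$

The output is drawn from

$$Q=\tfrac12\pi_0+\tfrac12\pi_0(\cdot|\Gamma_0)+2I\hat\zeta\,\big[v_0\,\pi_0(\cdot|\Gamma_0)-\bar v_0\,\pi_0\big].\tag{9}$$

By (8), $I|v_q|=O(1/\lambda)$ and $|\hat\zeta|\le2$, so $Q$ is a probability measure. If this fails under the true, unconditioned noise, the server outputs the origin.

### C. The Fine Sampler

For $m\le2a$, the fine sampler draws from $\pi_0$, and we set $H=0$.

For $m>2a$, let $N=2^{\max\{b-1,0\}}$. Inside every level-1 cube, divide the level-$I$ cubes into $N$ numbered classes, each containing $n=(h_1/h_I)^m/N$ cubes. Since $N\le h^{2a-m}$, we have $h^{-1}\le n\le h^{-m}$. The expected maximum $e_n$ of $n$ independent standard Gaussians therefore satisfies $e_n\asymp\sqrt\lambda$.

For a level-1 cube $\mathcal C$ with center $x_{\mathcal C}$, let $D=D(\mathcal C)$ be the last level with

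$$h_D\ge Bh(1+\|x_{\mathcal C}\|)^{m+1},$$

where $B$ is a large constant. Then $D>I$. On $\mathcal C$, define $H=F_D-F_I$. The sampler has three steps.

1. The server picks a uniform class number. Inside all cubes of that class, the devices report at levels $I<i\le D$, with noise variances $\nu_i^2=c\,e_n^2\,2^{-(D-i)/2}$.
2. The server draws $\mathcal C$ according to $\pi_0$. It draws an independent uniform point $\theta_j$ in each of the $n$ cubes of that class in $\mathcal C$.
3. The reports give each $H(\theta_j)$ with independent Gaussian noise of known variance, which is at most $e_n^2/4$ for small $c$. The server adds noise to make each variance exactly $e_n^2/4$, and outputs the point with the smallest noisy value.

### D. The Complete Protocol and Its Rationale

The devices always send the pilot and $I$ independent probes at every level $i\le I$ with $N_i=1$. The server chooses a sampler by a fair coin. It broadcasts either the class number or those probes of the coarse sampler that have $N_{i_q}>1$. Since $p+1\le I$, the other probes it needs are already available.

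If $N_I=1$, the coarse sampler needs no message, and the server broadcasts a class number regardless of the coin. For $m\le2a$, nothing is broadcast. The message never depends on the data, so the uplink is a single Gaussian mechanism.

The critical dimension can be read from (5). A sampler does not need to estimate the details of $f$, which have size $h_i^2$. It can tolerate noise of order one, which costs $\ell^2h_i^{2a-m}$ per unit volume at level $i$. This stays bounded exactly when $m\le2a$. Selecting an extreme value among $n$ candidates amplifies the signal by $e_n$, which accounts for the logarithm in (2).

## IV. Resource and Error Analysis

The lemmas of this section are proved in the Appendix.

**Lemma 1 (Resources).** *Each device uses energy at most $R/2$, so (1) holds. The protocol uses $b$ downlink bits if $m>2a$, and none otherwise. The number of channel uses is polynomial in $1/h$.*

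For a function $u$ with $\pi_0(u)=0$, define

$$\|u\|_*=\sup\big\{|\pi_0(\varphi u)|:\ \varphi\in C^1,\ \pi_\Theta(\|\nabla\varphi\|^2)\le1\big\}.$$

Peyré's inequality [18] states that, whenever $\pi_\Theta+u\pi_0$ is a probability measure,

$$W_2(\pi_\Theta,\pi_\Theta+u\pi_0)\le2\|u\|_*.\tag{10}$$

**Lemma 2 (Multiscale Estimates).** *We have $|\bar u_1|+\|u_1-\bar u_1\|_*\lesssim\lambda\eta$ and, for $i\ge2$,*

$$|\bar u_i|\lesssim\lambda^2h_i^4,\qquad\|u_i-\bar u_i\|_*\lesssim h_i^3,\qquad\|u_i-\bar u_i+\Delta_i\|_*\lesssim\lambda^2\eta h_i^3.$$

*Moreover, $\|f-F_I-H\|_*$ is $O(h^3)$ if $m>2a$, and $O(h_I^3)$ otherwise.*

**Lemma 3 (Coarse Sampler).** *The output of the coarse sampler has law*

$$\pi_0\Big[1+2\zeta\sum_{i\le I}(u_i-\bar u_i)+r_1\Big],\qquad\|r_1\|_*\lesssim\lambda\eta h_I^3.$$

**Lemma 4 (Fine Sampler).** *The output of the fine sampler has law $\pi_0[1-2H+r_2]$, with $\|r_2\|_*\lesssim\lambda^2h_I^4$.*

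**Proposition 1 (Achievability).** *Let $h$ be sufficiently small and $\rho\ge\lambda^{C_0}$. Under Assumptions 1 and 2, for all $K$ and $\ell$, the Wasserstein error of the protocol is $O(h^3)$ if $m>2a$, and $O(h)$ if $m\le2a$.*

*Proof:* Average the laws in Lemmas 3 and 4 and subtract (7). The density of the difference with respect to $\pi_0$ is

$$\frac{r_1+r_2}2-(\zeta-1)\sum_{i>I}(u_i-\bar u_i)-\sum_{i>I}(u_i-\bar u_i+\Delta_i)+(f-F_I-H).$$

Lemma 2 gives $|\zeta-1|\lesssim\lambda\eta$. The first three terms therefore have norm $O(\lambda^2\eta h_I^3+\lambda^2h_I^4)$. This is $O(h^3)$, because $h_I<2h\lambda^{m+15}$ and $\eta\le\lambda^{-3m-47}$. The last term has norm $O(h^3)$ if $m>2a$, and $O(h_I^3)=O(h)$ otherwise. Apply (10), and average over the pilot using the convexity of $W_2^2$.

Two negligible errors remain. First, the true and conditioned noises can be coupled to agree except with probability $e^{-c\lambda^2}$, and all outputs lie in $\Theta$. Second, Assumption 1 gives $\pi(\theta)\lesssim e^{-\|\theta\|^2/4}$, so $W_2(\pi,\pi_\Theta)\lesssim e^{-c\lambda^2}$. Both contribute $o(h^3)$. ∎

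## V. Converse and Optimal Trade-off

### A. Removing the Interaction

**Lemma 5 (Independent Messages).** *Consider a protocol with $b$ bits and budget $R$, and suppose that $g_k=0$ for $k>K'$. There are messages $M_1,\dots,M_{K'}$, each generated from its own $g_k$ with independent randomness, from which $\hat\theta$ can be simulated. For every distribution of $g_k$ on costs satisfying Assumption 2, the mutual information obeys*

$$\mathsf I(g_k;M_k)\le K'2^bR/2.$$

*Proof:* Let the vector $U_k$ list the symbol that device $k$ would send after each prefix of each allowed downlink sequence. Set $M_k=(\omega_k,U_k+Z_k)$, where the coordinates of $Z_k$ are independent $\mathcal N(0,1/K')$ variables.

The server simulates the remaining devices and sums the vectors. This gives a channel output with independent unit noise for every prefix. It then runs the protocol, reading the appropriate coordinate at each step.

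Let $U_k'$ use an independent copy of $g_k$ and the same $\omega_k$. Summing (1) over the allowed sequences gives $\|U_k-U_k'\|^2\le2^{b+1}R$. Comparing with a Gaussian centered at $\mathsf E[U_k|\omega_k]$, we obtain

$$\mathsf I(g_k;M_k)\le\frac{K'}2\,\mathsf E\big\|U_k-\mathsf E[U_k|\omega_k]\big\|^2=\frac{K'}4\,\mathsf E\|U_k-U_k'\|^2\le\frac{K'2^bR}{2}.\qquad∎$$

### B. The Lower Bound

**Proposition 2 (Converse).** *Let $m>2a$ and $X\ge C$, with $h$ as in (2). Suppose that the devices are individually weak and numerous, in the sense that*

$$\frac{\ell}{\sqrt\mu}\le\frac{h^3}{(\ln X)^3},\qquad K\ge\frac{\mu}{\ell^2}.\tag{11}$$

*Then $\mathcal E\ge ch^3$.*

*Proof:* Fix a protocol and a constant $\vartheta\in(0,1)$, to be chosen in Step 4. Unsubscripted constants do not depend on $\vartheta$. The notation $o(1)$ refers to $X\to\infty$ with $\vartheta$ fixed.

*Step 1: A random instance.* Tile $[0,1]^m$ by $J=\varsigma^{-m}$ cubes of side $\varsigma=1/\lceil1/(\vartheta h)\rceil$. Put $\Lambda=\ln(2J)$, so that $\Lambda\asymp\ln X$ for large $X$.

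Fix a nonzero $\psi\in C_c^\infty((0,1)^m)$ with $\int\psi=0$ and with $|\psi|$, $\|\nabla\psi\|$ and $\|\nabla^2\psi\|$ at most one. Let $\psi_j$ be its copy on cube $j$, with the argument rescaled by $\varsigma$. Set

$$A=\ell\varsigma^a,\qquad t_*=\tfrac14\min\{1,\kappa-1\}\,\varsigma^2,\qquad K'=\lceil\Lambda^{3/2}/A\rceil,\qquad\beta=\frac{t_*}{K'A}.$$

By (11), $K'\le\ell^{-2}\le K$ for large $X$. Also $\beta\le t_*\Lambda^{-3/2}\le1/2$.

Draw $\tau$ uniformly from $\{\pm1\}^J$. Given $\tau$, draw independent signs $\sigma_{kj}$ with mean $\beta\tau_j$. Let

$$g_k=-A\sum_j\sigma_{kj}\psi_j\quad(k\le K'),\qquad g_k=0\quad(k>K').$$

These costs always satisfy Assumption 2. The posterior $\pi_t$ is the prior tilted by $\exp(\sum_jt_j\psi_j)$, where $t_j=A\sum_k\sigma_{kj}$ has conditional mean $t_*\tau_j$. If $\|t\|_\infty\le2t_*$, the tilt changes the Hessian by at most $(\kappa-1)/2$, and Assumption 1 holds with minimizer $0$.

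By (11), $K'A^2\le C_\vartheta t_*^2\Lambda^{-3/2}$. Hoeffding's inequality then gives, for every $\tau$,

$$\Pr\big[\|t-t_*\tau\|_\infty>t_*/2\,\big|\,\tau\big]\le p_0:=2Je^{-c_\vartheta\Lambda^{3/2}}.\tag{12}$$

This is asymptotically smaller than every fixed power of $1/J$.

*Step 2: Many coordinates are hidden.* Take the messages $M=(M_k)$ of Lemma 5. Let $P_{kj}^\pm$ be the law of $M_k$ given $\tau$ and $\sigma_{kj}=\pm1$. It depends on $\tau$ only through the other coordinates $\tau_{-j}$.

Let $P_{kj}$ be the average of these two laws, and write $P_{kj}^\pm=(1\pm r_{kj})P_{kj}$. Then $|r_{kj}|\le1$ and $P_{kj}(r_{kj})=0$. Given $\tau$, the messages are independent, with laws

$$(1+\beta\tau_jr_{kj})P_{kj}.\tag{13}$$

Condition on $\tau$. Each value of $\sigma_{kj}$ has probability at least $1/4$, and relative entropy dominates the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$. The triangle inequality thus yields

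$$\mathsf I(\sigma_{kj};M_k)\ge\frac18\int\Big(\sqrt{dP_{kj}^+}-\sqrt{dP_{kj}^-}\Big)^2\ge\frac18P_{kj}(r_{kj}^2).$$

The signs are independent, so $\sum_j\mathsf I(\sigma_{kj};M_k)\le\mathsf I(g_k;M_k)$. With $V_j=\sum_kP_{kj}(r_{kj}^2)$, Lemma 5 gives $\sum_jV_j\le4K'^22^bR$.

Let $V=8K'^22^bR/J$ and $\chi_j=\mathbf 1[V_j\le V]$. For every $\tau$, at least $J/2$ of the $\chi_j$ equal one. Each $\chi_j$ depends only on $\tau_{-j}$. Define the test function

$$\varphi=\sum_j\chi_j\tau_j\psi_j.$$

It is bounded by one and is $\varsigma^{-1}$-Lipschitz.

*Step 3: The posterior correlates with $\varphi$.* For $\|t\|_\infty\le2t_*$, the density of $\pi_t$ on $[0,1]^m$ is at least $c$. Since $\psi_j$ integrates to zero on its cube,

$$\partial_{t_j}\pi_t(\psi_j)=\operatorname{Var}_{\pi_t}(\psi_j)\ge c/J.$$

Fix $\tau_{-j}$, and couple the cases $\tau_j=\pm1$ so that $t_{-j}$ is the same in both. By (12), except with probability $2p_0$, both vectors satisfy $\|t\|_\infty\le2t_*$ and the first value of $t_j$ exceeds the second by at least $t_*$. Hence

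$$\mathsf E[\tau_j\pi_t(\psi_j)\mid\tau_{-j}]\ge ct_*/J-2p_0.$$

Multiplying by $\chi_j$ and summing gives, for large $X$,

$$\mathsf E\,\pi_t(\varphi)\ge c_1t_*.\tag{14}$$

*Step 4: The output correlates much less.* By (13),

$$\mathsf E[\tau_j\mid M,\tau_{-j}]=\tanh Y_j,\qquad Y_j=\sum_k\operatorname{artanh}\big(\beta r_{kj}(M_k)\big).$$

The output is independent of $\tau$ given $M$, and $\sum_j|\psi_j|\le1$. Therefore

$$\mathsf E\,\varphi(\hat\theta)=\mathsf E\sum_j\chi_j\tanh(Y_j)\,\psi_j(\hat\theta)\le\mathsf E\max_j\chi_j|Y_j|.$$

For $|x|\le1/2$, we have $|\operatorname{artanh}x|\le2|x|$ and $|\operatorname{artanh}x-x|\le x^2$. Given $\tau$, the summands of $Y_j$ are thus independent and bounded by $2\beta$. By (13), their second moments sum to at most $6\beta^2V_j$, and $|\mathsf E[Y_j|\tau]|\le3\beta^2V_j$. Bernstein's inequality [20], with a union bound over $j$, gives

$$\mathsf E\max_j\chi_j|Y_j|\lesssim\beta^2V+\beta\sqrt{V\Lambda}+\beta\Lambda.$$

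Now $\beta^2V=8t_*^2X\varsigma^{m-2a}\le8\vartheta t_*^2/\ln X$, and $\beta\Lambda\le t_*\Lambda^{-1/2}$. It follows that

$$\mathsf E\,\varphi(\hat\theta)\le\big(C\sqrt\vartheta+o(1)\big)t_*.$$

Choose $\vartheta$ so that this is at most $c_1t_*/2$ for large $X$.

*Step 5: Conclusion.* Let $w$ be the worst-case error of the protocol. On instances satisfying Assumption 1, the means of $\varphi$ under the posterior and under the output law differ by at most $w/\varsigma$. By (12), (14) and Step 4,

$$c_1t_*/2\le w/\varsigma+2p_0.$$

Hence $w\gtrsim\varsigma^3\gtrsim\vartheta^3h^3$. ∎

### C. The Optimal Trade-off

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $c,C>0$, depending only on $m$ and $\kappa$, for which the following hold.*

1. *Downlink-free regime ($m\le2a$): For $b=0$, $\rho\ge C$, and all $K$ and $\ell$,*
$$\mathcal E\le C\exp(-\rho^c).$$
2. *Downlink-limited regime ($m>2a$): With $X=2^b\rho$,*
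$$c\,(X\ln X)^{-3/(m-2a)}\le\mathcal E\le C\,(X\ln X)^{-3/(m-2a)}.$$
*The upper bound holds for all $K$ and $\ell$ when $\rho\ge C(1+b)^C$. The lower bound holds when $X\ge C$ and (11) is satisfied.*

*Proof:* In the first case, $\rho=\lambda^{C_0}$ by (2). In the second, $\lambda\lesssim b+\ln\rho$, so $\rho\ge C(1+b)^C$ implies $\rho\ge\lambda^{C_0}$. Apply Lemma 1 and Propositions 1 and 2. ∎

**Corollary 1 (Downlink Cost).** *Let $m>2a$, let $w$ be sufficiently small, and let $\rho\ge(\ln(1/w))^{C'}$ for a large constant $C'$. The least $b$ that gives $\mathcal E\le w$ for all $K$ and $\ell$ at this value of $\rho$ is*

$$\max\Big\{0,\ \frac{m-2a}3\log_2\frac1w-\log_2\rho-\log_2\ln\frac1w\Big\}+O(1).$$

*Proof:* By Theorem 1, the threshold is $X\asymp w^{-(m-2a)/3}/\ln(1/w)$. The corresponding $b$ is $O(\ln(1/w))$, so the condition on $\rho$ holds. ∎

These results compare with WFLMC as follows.

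- In its LMC-limited regime, WFLMC needs $\rho\ge\mu\times(\text{step size})\times(\text{number of rounds})$ [1, Theorem 1]. Here the server adds the prior's gradient itself. By [1, Proposition 1], a small step size then gives error $w$ with $\rho=O(\ln(1/w))$.
- Without a downlink, a polylogarithmic budget still suffices for $m\le2a$. For $m>2a$, the worst-case budget is $\rho\asymp w^{-(m-2a)/3}/\ln(1/w)$.
- For a concrete case, take $a=1$, $m\ge9$, $\ell^2=\mu/K$ and a fixed budget $R$. Then (11) holds for large $K$. WFLMC can reach error $e^{-\Omega(K)}$, whereas the best one-shot protocol has error of order $(K\ln K)^{-3/(m-2)}$.

## VI. Conclusions

Up to dimension two, or four with smooth local costs, channel noise can be repurposed for highly accurate sampling without any downlink. In higher dimensions and with many weak devices, the exponential accuracy of WFLMC cannot be retained by any protocol with a bounded number of downlink bits. A single data-independent broadcast attains the optimal error whenever the budget exceeds a polynomial in the number of bits.

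Several questions remain. The protocol uses polynomially many channel uses in the inverse error, and its constants grow quickly with $m$. We have not determined the best exponent $c$ for $m\le2a$. Nor have we determined the rate when (11) fails or when every local cost is convex.

## Appendix

### A. Proof of Lemma 1

*Energy.* A level-$j$ group contains $O(\lambda^mh_j^{-m}/N_j)$ cubes. By (3), (5) and the definition of $N_j$, each level of a probe costs $O(\lambda^{m+8}\ell^2\rho')$, and the pilot costs no more. There are at most $I^2+I$ probes, each with at most $I$ levels. Their total energy is $O(\lambda^{m+11}\ell^2\rho')=O(R/\lambda)$.

For $m>2a$, the fine sampler costs at most a constant times

$$\frac{\ell^2}{N\lambda}\sum_{\mathcal C}\operatorname{vol}(\mathcal C)\sum_{i\le D}h_i^{2a-m}2^{(D-i)/2}\lesssim\frac{\ell^2h^{2a-m}}{BN\lambda}\int_{\mathbb R^m}\frac{dx}{(1+\|x\|)^{m+1}}\lesssim\frac RB.$$

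The first inequality uses $m-2a\ge1$. The second uses $h^{2a-m}=X\ln X$ and $\ln X\asymp\lambda$. For large $B$, the total energy is at most $R/2$. Every reported cube has side at least $h$, which gives the bound on channel uses.

*Downlink.* If $m\le2a$, all $N_i$ equal one and there is no message. Let $m>2a$. If $N_I=1$, there are $N\le2^b$ messages. Otherwise,

$$N_I=h_I^{2a-m}/\rho'\lesssim2^b\lambda^{-2}.\tag{15}$$

The definition of $N_i$ gives $N_iN_j\le N_{i+j}$, and $N_{i+1}\ge2N_i$ whenever $N_i>1$.

Let $i'=i_0$ if $N_{i_0}>1$, and $i'=0$ otherwise. A coarse message consists of $i'$, the group $\Gamma_0$ if $i'>0$, and the ordered list of the other announced probes. The levels in this list exceed 100. Their sum $t$ is at most $7(I-i')/8$, so $I-i'-t\ge t/7$.

For given levels, the number of choices of groups is therefore at most $N_{i'+t}\le N_I2^{-t/7}$. The number of coarse messages is at most

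$$(I+1)N_I\sum_{r\ge0}\Big(\sum_{j>100}2^{-j/7}\Big)^r\le2(I+1)N_I\le2^{b-1},$$

by (15). The fine sampler adds $N=2^{b-1}$ messages. ∎

### B. Proof of Lemma 2

By (6), the densities of $\pi_0$ and $\pi_\Theta$ agree within a constant factor. The measure $\pi_\Theta$ is 1-strongly log-concave on a convex set, so the Brascamp–Lieb inequality [19] gives $\operatorname{Var}_{\pi_\Theta}\varphi\le\pi_\Theta(\|\nabla\varphi\|^2)$.

Partition $\Theta$ into cubes $\mathcal Q$ of arbitrary levels, with sides $s_{\mathcal Q}$. Write $u_{\mathcal Q}$ for the average of $u$ on $\mathcal Q$. We claim that

$$\|u-\pi_0(u)\|_*\lesssim\Big(\sum_{\mathcal Q}\pi_0(\mathcal Q)\,s_{\mathcal Q}^2\sup_{\mathcal Q}u^2\Big)^{1/2}+\max_{\mathcal Q}|u_{\mathcal Q}|.\tag{16}$$

To see this, normalize the test function so that $\pi_0(\varphi)=0$. Since $\pi_0$ is uniform on each $\mathcal Q$,

$$\pi_0(\varphi u)=\sum_{\mathcal Q}\int_{\mathcal Q}(\varphi-\varphi_{\mathcal Q})u\,d\pi_0+\sum_{\mathcal Q}\varphi_{\mathcal Q}u_{\mathcal Q}\pi_0(\mathcal Q).$$

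The first sum is bounded by the Poincaré inequality on each cube, followed by Cauchy–Schwarz. The second is at most $\pi_0(|\varphi|)\max|u_{\mathcal Q}|$, and $\pi_0(|\varphi|)\lesssim1$ by Brascamp–Lieb. This proves (16).

In particular, $\|u-\pi_0(u)\|_*\lesssim\|u\|_\infty$. This settles $i=1$, since $|u_1|\lesssim\lambda\eta$.

For $i\ge2$, we have $u_i=E_{i-1}(e^{-\Delta_i}-1)$, with $|\Delta_i|\lesssim h_i^2$ and $E_{i-1}=1+O(\lambda\eta)$. Hence

$$|u_i|\lesssim h_i^2,\qquad|u_i+\Delta_i|\lesssim\lambda\eta h_i^2.$$

On a level-$(i-1)$ cube, (4) shows that $E_{i-1}$ is within $O(\lambda^2h_i^2)$ of an affine function. On the same cube, $\Delta_i$ is orthogonal to affine functions. Both $u_i$ and $u_i+\Delta_i$ therefore have cube averages $O(\lambda^2h_i^4)$. This bounds $\bar u_i$, and (16) gives the two norm estimates.

Finally, for $m>2a$, the function $f-F_I-H=f-F_D$ has size $O(h_D^2)$ and mean zero on each level-$D$ cube. By (16), its norm is at most a constant times

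$$h^3\,\pi_0\big((1+\|\theta\|)^{6m+6}\big)^{1/2}\lesssim h^3.$$

For $m\le2a$, apply (16) to $f-F_I$ at level $I$. ∎

### C. Proof of Lemma 3

Define $\zeta_0=1$ and $\zeta_T=1-\sum_{i=1}^T\bar u_i\zeta_{T-i}$. By (8) and $\pi_0(\Gamma_q)=1/N_{i_q}$, we have $\mathsf E[\bar v_q|i_q]=\bar u_{i_q}$. Conditioning on $i_1$ shows that the mean of $\hat\zeta$ obeys the same recursion, so $\mathsf E[\hat\zeta|i_0]=\zeta_{T(i_0)}$.

Given $i_0$, the variable $\hat\zeta$ is independent of $(\Gamma_0,v_0)$. Taking expectations in (9) gives

$$\mathsf EQ=\pi_0\Big[1+2\sum_{i\le I}\zeta_{T(i)}(u_i-\bar u_i)\Big].$$

By Lemma 2, $\gamma:=\sum_{i\ge1}12^i|\bar u_i|\lesssim\lambda\eta$. In particular, $\gamma\le1/4$ and $\zeta\le2$. Since $\zeta=1-\zeta\sum_i\bar u_i$,

$$|\zeta-\zeta_T|\le\sum_{i\le T}|\bar u_i|\,|\zeta-\zeta_{T-i}|+2\gamma\,12^{-T}.$$

Induction gives $|\zeta-\zeta_T|\le4\gamma\,12^{-T}$. As $12^{7/8}>8.5$, Lemma 2 yields

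$$\|r_1\|_*\lesssim\lambda\eta\Big(8.5^{-I}+\sum_{i=2}^I8.5^{-(I-i)}h_i^3\Big)\lesssim\lambda\eta h_I^3.$$

The last step uses $h_i^3=8^{I-i}h_I^3$. It also uses $8.5^{-I}\le\eta^38^{-I}=h_I^3$, which holds because $I\asymp\lambda$. ∎

### D. Proof of Lemma 4

The claim is immediate for $m\le2a$. Otherwise, condition on the class and on $\mathcal C$. The sampler maximizes $t_j+Z_j$, where $t_j=-2H(\theta_j)/e_n$ and the $Z_j$ are independent standard Gaussians.

The function $H$ has mean zero on every level-$I$ cube. The $t_j$ are therefore independent and centered, and they are bounded by $\alpha=Ch_I^2$.

Let $\Phi$ be the standard Gaussian distribution function. For $|y|\le2\lambda$, a second-order expansion, using $\lambda\alpha\le1$, gives

$$\mathsf E\,\Phi(y-t_k)=\Phi(y)+O\big(\lambda\alpha^2\Phi'(y)\big).$$

This value lies between $\Phi(y-\alpha')$ and $\Phi(y+\alpha')$, where $\alpha'=C\lambda\alpha^2$.

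Put $q(t)=\mathsf E\,\Phi(t+Z)^{n-1}$, with $Z$ standard Gaussian. Given $\theta_j$, the probability that point $j$ wins lies between $q(t_j-\alpha')$ and $q(t_j+\alpha')$, up to an error $2e^{-\lambda^2/2}$ from the event $|Z_j|>\lambda$.

Let $Z_{\max}$ be the maximum of $n$ independent standard Gaussians. A change of variable shows that, for $|t|\le1/\lambda$,

$$nq(t)=\mathsf E\,e^{tZ_{\max}-t^2/2}=1+e_nt+O(\lambda t^2).$$

Here we used $\mathsf EZ_{\max}^4\lesssim\lambda^2$ and $\mathsf Ee^{2|Z_{\max}|/\lambda}\lesssim1$. Consequently,

$$n\Pr[j\text{ wins}\mid\theta_j]=1-2H(\theta_j)+O(\lambda^2h_I^4).$$

The $Nn$ level-$I$ cubes tile $\mathcal C$, on which $\pi_0$ is uniform. Averaging over the class and over $\mathcal C$ gives the law $\pi_0[1-2H+r_2]$, with $\|r_2\|_\infty\lesssim\lambda^2h_I^4$. Since $\pi_0(H)=0$, we also have $\pi_0(r_2)=0$, and (16) completes the proof. ∎
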